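# Root-MOPD: A Sharp Square-Root Threshold for Discrepancy-Aware Distillation from Many Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective on-policy distillation (MOPD) merges KL-regularized teachers into one student. Recent methods give more weight, at each token, to the teacher that differs most from the initial student. The guarantee behind one such method, KL-MOPD, covers two teachers and deteriorates with the sequence length. We study any number $m$ of teachers at every length, and ask whether the student inherits its teachers' regularization.

For weights proportional to the $\gamma$-th power of the next-token KL discrepancy, we find a sharp threshold at $\gamma=1/2$. Above it, the student's worst-case KL divergence from its initialization is $e^{(\sigma+o(1))m}$, where $\sigma$ is the largest divergence that one teacher can have. No choice of weights has a larger exponent. Moreover, about $\sigma^{-1}\log T$ teachers can steer the student to *any* length-$T$ policy with small per-token changes. KL-MOPD has the same exponent, and it can lose almost all of every objective while each teacher is nearly optimal on all of them. At the threshold lies **Root-MOPD**, which uses square-root weights. Under strong regularization, its worst-case divergence is $\Theta(m\sigma)$ and its loss in average objective is bounded independently of $m$ and $T$.

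## 1 Introduction

On-policy distillation trains a student on its own rollouts, using a teacher's next-token distributions as targets [7]. With several specialists as teachers, it combines objectives in generative recommenders [1] and capabilities in language models [2]. The specialists are commonly modeled as KL-regularized fine-tunes of the initial student. Each therefore stays near that model, and one would like the merged student to do so too.

**Discrepancy-Aware Weighting.** Equal weights dilute a specialist at the tokens where it matters. Yang et al. [1] address this with KL-MOPD, which weights each teacher by its KL discrepancy from the initial student at each position. For two teachers, they prove a gain over equal weights, up to an error that grows like $T^{3/2}$ in the sequence length. They name more teachers and general language tasks as future directions.

**Challenges with Many Teachers.** Regularization limits how far a teacher moves over a whole sequence, but the student may follow a different teacher at each token. One might expect the $m$ individual budgets to add up. We show that they can compound exponentially. A teacher that is being ignored can recover its budget through small changes, and then spend it again.

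**Our Method.** Recovery requires changes of order $1/m$ from each resting teacher, hence discrepancies of order $1/m^2$. The total weight of these teachers is of order $m^{1-2\gamma}$, which vanishes exactly when $\gamma>1/2$. This heuristic suggests weighting by the square root of the discrepancy at the current prefix. We prove that it identifies the true threshold.

> **Our Contributions**
> - We determine the exact exponential rate, in the number of teachers, of the worst-case drift under token-wise weighting. KL-MOPD attains it.
> - We prove that above the square root, regularized teachers can make the student reproduce any target with small per-token changes, up to the optimal exponential distance.
> - We prove that square-root weights have only linear drift under strong regularization. We also locate the number of teachers at which KL-MOPD can collapse every objective.

## 2 Preliminaries

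We describe the teachers in Section 2.1, the students in Section 2.2, and the quantity to be determined in Section 2.3.

### 2.1 Task Formulation

We fix one request and omit it from the notation. Sequences $y=(y_1,\dots,y_T)$ use a finite vocabulary at each position. The initial student $\pi_0$ has full support. As in [1], objective $j\in\{1,\dots,m\}$ satisfies $0\le u_j\le L$, and its teacher is the KL-regularized optimum

$$\pi_j(y)\propto\pi_0(y)\exp(u_j(y)/\beta).$$

Let $B=L/\beta$ and $\operatorname{osc}f=\max f-\min f$. A policy arises as such a teacher if and only if $\operatorname{osc}\log(\pi_j/\pi_0)\le B$ over complete sequences. We call these policies *admissible*. Their largest possible KL divergence from $\pi_0$ is

$$\sigma=\frac{B}{e^B-1}-1-\log\frac{B}{e^B-1}\le\frac{B^2}{8}$$

(cf. Appendix A.1). The number $e^\sigma$ is Specht's ratio [9] at $e^B$.

### 2.2 Token-Wise Weighted Distillation

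At a prefix $y_{<t}$, let $p$ and $p_j$ be the next-token distributions of $\pi_0$ and $\pi_j$. Define the discrepancy $d_j=\mathrm{KL}(p\,\|\,p_j)$. Given nonnegative weights $\alpha_j$ summing to one, the minimizer of $\sum_j\alpha_j\mathrm{KL}(q\,\|\,p_j)$ is

$$q\propto\prod_j p_j^{\alpha_j}.$$

The *student* $\pi_S$ uses $q$ at every prefix. This is the policy analyzed in [1], and it is the training target when rollouts are held fixed during differentiation. Differentiating through the rollout distribution generally gives a different policy [4], which we do not study.

Vanilla MOPD takes $\alpha_j=1/m$. For $\gamma\in(0,\infty]$, we consider two further families:

- *Position-wise weights:* $\alpha_j\propto(\mathbb E_{\pi_0}d_j(y_{<t}))^\gamma$. KL-MOPD is the case $\gamma=1$.
- *Prefix-wise weights:* $\alpha_j\propto d_j(y_{<t})^\gamma$.

For $\gamma=\infty$, all weight goes to one maximizer. Where all discrepancies vanish, the weights do not affect the student.

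### 2.3 The Radius of a Weighting Rule

Fix $B$. The *radius* of a rule is

$$R(m)=\sup\mathrm{KL}(\pi_S\,\|\,\pi_0),$$

where the supremum ranges over all lengths, vocabularies, initial students and $m$ admissible teachers. Since the objectives lie in $[0,L]$, the quantity $\beta R(m)$ is within $L$ of the worst-case regret in the regularized joint objective $\mathbb E_\pi[\frac1m\sum_ju_j]-\beta\,\mathrm{KL}(\pi\,\|\,\pi_0)$.

> **Challenge.** How does the radius grow with $m$, and how strongly can a rule favor discrepant teachers while keeping that growth linear?

## 3 Methodology

Section 3.1 introduces the square-root rule. Section 3.2 states our results, which are proved in Appendix A.

### 3.1 Square-Root-Weighted On-Policy Distillation

**Root-MOPD** is the prefix-wise rule

$$\alpha_j=\frac{\sqrt{d_j(y_{<t})}}{\sum_k\sqrt{d_k(y_{<t})}}.$$

It needs one additional evaluation of the frozen $\pi_0$ on each rollout. It keeps two benefits of discrepancy weighting.

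- *Exact merging of disjoint specialists.* Suppose that at most one teacher differs from $\pi_0$ at each prefix. Then $\pi_S=\pi_0\prod_j(\pi_j/\pi_0)$, which maximizes $\mathbb E_\pi\sum_ju_j-\beta\,\mathrm{KL}(\pi\,\|\,\pi_0)$.
- *Two-teacher gain.* The leading gain per token in [1] is proportional to $(2\alpha_1-1)(d_1-d_2)$. For square-root weights this expression equals $(d_1-d_2)^2/(\sqrt{d_1}+\sqrt{d_2})^2$, at least half of its value for KL weights.

### 3.2 Analysis of Discrepancy-Aware Weights

**A Ceiling for All Rules.** Let $m_\alpha=\sum_j\max_{\text{prefixes}}\alpha_j$. This number is at most $m$, and equals one for constant weights.

> **Theorem 3.1** (*Horizon-Free Ceiling*). For any weights and any $T$, with $H=m_\alpha\sigma$,
> $$\mathrm{KL}(\pi_0\,\|\,\pi_S)\le H,\qquad \mathrm{KL}(\pi_S\,\|\,\pi_0)\le(1+B)\,H\,e^{H+1}.$$

This is a martingale analogue of an inequality of Beznosova and Reznikov [8]. It bounds the radius of vanilla MOPD independently of $m$. Our main theorem shows which rules reach the ceiling.

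> **Theorem 3.2** (*Square-Root Threshold*).
>
> (i) Let $B\le1/2$. Prefix-wise weights with $0<\gamma\le1/2$ satisfy, for every $m$,
> $$m\sigma\le R(m)\le9m\sigma .$$
> (ii) Let $B>0$. Prefix-wise weights with any fixed $\gamma>1/2$, and position-wise weights with any fixed $\gamma>0$, satisfy
> $$\lim_{m\to\infty}\frac1m\log R(m)=\sigma .$$

Both differences between Root-MOPD and KL-MOPD are therefore needed: the square root, and evaluation at the current prefix.

The condition $B\le1/2$ includes the whole range in which the theorem of [1] guarantees a gain. That theorem needs a quantity bounded by $2\sigma\le B^2/4$ to exceed $D_TB^3$, where $D_T\ge19/24$.

**Which Students Can Be Reached?** Exponential drift can occur from any initial student, toward any target with small enough per-token changes. Call $\pi^\star$ *$\varepsilon$-local* if its next-token log-ratio to $\pi_0$ has oscillation at most $\varepsilon$ at every prefix.

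> **Theorem 3.3** (*Universality*).
>
> (i) Fix $B>0$, $\gamma>1/2$ and $\eta\in(0,1)$. There are $\varepsilon>0$ and $m_0$ with the following property. For every $m\ge m_0$, every $T$, every $\pi_0$ and every $\varepsilon$-local $\pi^\star$, there are $m$ admissible teachers whose prefix-wise student satisfies
> $$\mathrm{TV}(\pi_S,\pi^\star)\le e^{-(1-\eta)\sigma m}\,\mathrm{KL}(\pi^\star\,\|\,\pi_0).$$
> No weighting rule has this property with $1+\eta$ in place of $1-\eta$.
>
> (ii) There is an absolute constant $c>0$ with the following property. Let $B>0$, $\lambda\ge1$ and $m\ge\lambda^2/c$. For every $T$, every $\pi_0$ and every $(c/\lambda)$-local $\pi^\star$, there are $m$ admissible teachers whose KL-MOPD student satisfies
> $$\mathrm{TV}(\pi_S,\pi^\star)\le6m\,e^{-\lambda B/2}\bigl(1+\mathrm{KL}(\pi^\star\,\|\,\pi_0)\bigr).$$

A local target has divergence $O(T)$. Thus about $\sigma^{-1}\log T$ teachers suffice in part (i). In particular, the student can almost always produce an event whose probability under every teacher is doubly exponentially small in $m$ (cf. Appendix A.4).

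**Effect on the Objectives.** Drift could in principle improve the objectives. The next theorem shows that it can destroy all of them.

> **Theorem 3.4** (*Collapse and Its Prevention*).
>
> (i) Let $B\le1$, $\eta\in(0,1/2)$ and $m\ge2^{24}\eta^{-8}B^{-2}$. There is a binary instance with $T=m$ on which $\pi_0$, every teacher and vanilla MOPD score at least $(1-\eta)L$ on every objective, while KL-MOPD scores at most $\eta L$ on every objective.
>
> (ii) Let $B\le1/2$. On every instance, for all $m$ and $T$, Root-MOPD satisfies
> $$\frac1m\sum_j\bigl(\mathbb E_{\pi_S}u_j-\mathbb E_{\pi_0}u_j\bigr)\ge-4BL.$$

The order $B^{-2}$ in part (i) is optimal. Indeed, Theorem 3.1 and Pinsker's inequality give $\mathrm{TV}(\pi_S,\pi_0)\le B\sqrt m/4$ for every rule. A small fixed $B$ thus protects Root-MOPD for all $m$, whereas no fixed $B\le 1$ does so for KL-MOPD.

## 4 Related Work

**Discrepancy-Aware Distillation.** We take the teacher model, the student and the discrepancy from Yang et al. [1]. Prefix-wise power weights also appear in TrustMOPD [2], which raises a calibrated norm of the logit displacement to a power greater than one. Luo et al. [3] select a teacher at each token by majority vote and KL distance. We are not aware of an earlier analysis of how the drift of such rules scales with the number of teachers, or of a critical exponent.

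**Theory of Policy Composition.** Di et al. [4] characterize the sequence-level targets of multi-teacher distillation and prove regret bounds for learning them. Their reverse-KL weights do not vary within a response. Shi et al. [6] combine aligned models at decoding time, and Kurennoy et al. [5] study corrections for the bias of local normalization. Our effect comes from changing the weights: Theorem 3.1 rules out growth in $m$ for constant weights.

**Mathematical Antecedents.** Beznosova and Reznikov [8] prove the sharp inequality $[w]_{RH_1}\le e[w]_{A_\infty}$ for weights on the line. It bounds an entropy in one direction by the exponential of the entropy in the other. That is the principle behind Theorem 3.1, although we give a separate proof. Pasting conditionals from several measures underlies rectangular sets of priors [10]. That switching between games can reverse their outcome is Parrondo's paradox [11]. Our stopping estimates use exponential drift arguments in the style of Hajek [12].

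## 5 Conclusion and Future Directions

Token-wise weighting can turn $m$ small KL budgets into an exponentially large one. We determined the exponent exactly and showed that, under strong regularization, the square root is the largest power that avoids it.

These are worst-case results for exactly fitted students. The lower bounds use coordinated teachers and large $m$, so they do not conflict with the two-teacher experiments of [1]. We have not tested Root-MOPD empirically. Two questions remain open: (i) the prefix-wise radius for $\gamma\le1/2$ when $B>1/2$, and (ii) whether universality for KL-MOPD needs the order $\log^2T$ teachers used in Theorem 3.3(ii).

## References

[1] W. Yang, Y. Wang, Y. Gao, H. Deng, J. Hu, J. Cao, J. Chen. KL-MOPD: Discrepancy-Aware Multi-Objective On-Policy Distillation for Generative Recommendation. arXiv:2610.36973, 2026.

[2] J. Sun et al. Distill What You Trust: Reliability-Aware Multi-Teacher On-Policy Distillation. arXiv:2609.23697, 2026.

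[3] Y. Luo et al. Every Token Needs Its Own Teacher: Multi-teacher Adaptive On-policy Self-distillation. arXiv:2610.40574, 2026.

[4] Q. Di, X. Li, K. Ji, C. Zhang, H. Zhao, Q. Gu. Understanding Off- vs On-Policy Distillation: A Tale of Distinct Training Objectives. arXiv:2609.38666, 2026.

[5] A. Kurennoy, R. Yarullin, F. Reid. Metropolis-Hastings Dominates Importance Resampling for Policy Composition. arXiv:2610.03480, 2026.

[6] R. Shi et al. Decoding-Time Language Model Alignment with Multiple Objectives. arXiv:2406.18853, 2024.

[7] R. Agarwal et al. On-Policy Distillation of Language Models: Learning from Self-Generated Mistakes. ICLR, 2024.

[8] O. Beznosova, A. Reznikov. Sharp Estimates Involving $A_\infty$ and $L\log L$ Constants, and Their Applications to PDE. arXiv:1107.1885, 2011.

[9] W. Specht. Zur Theorie der elementaren Mittel. Math. Z. 74, 1960.

[10] L. Epstein, M. Schneider. Recursive Multiple-Priors. J. Econ. Theory 113, 2003.

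[11] G. Harmer, D. Abbott. Losing Strategies Can Win by Parrondo's Paradox. Nature 402, 1999.

[12] B. Hajek. Hitting-Time and Occupation-Time Bounds Implied by Drift Analysis with Applications. Adv. Appl. Probab. 14, 1982.

## A Proofs of Theorems 3.1–3.4

**Proof Overview.** Appendix A.1 introduces a potential that measures how much of its budget a teacher has used. Appendix A.2 proves the upper bounds. Appendix A.3 constructs a relay of teachers that recover their budgets, and Appendix A.4 applies it. Appendices A.5 and A.6 give the two remaining constructions for KL-MOPD.

### A.1 Preliminary Results

**The Potential.** Let $\varphi(x)=e^x-1-x\ge 0$, and set $x_-=\log\frac{B}{e^B-1}$ and $x_+=x_-+B$. Then $\varphi(x_\pm)=\sigma$. Hence

$$I=\{x:\varphi(x)\le\sigma\}=[x_-,x_+]$$

has length $B$.

At a prefix, let $x_j$ be the log-ratio of its probabilities under $\pi_j$ and $\pi_0$. The next token adds $z_j=\log(p_j/p)$ to $x_j$. For an admissible teacher, choose $c_j$ so that $x_j+c_j\in I$ on complete sequences. Since $e^{x_j}$ is a $\pi_0$-martingale, the same inclusion holds at every prefix. In particular, $\operatorname{osc}z_j\le B$ and $\operatorname{osc}\log(q/p)\le B$.

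Because $\mathbb E_pe^{z_j}=1$, we have

$$\mathbb E_p\varphi(x_j+c_j+z_j)-\varphi(x_j+c_j)=d_j.\tag{A.1}$$

Telescoping gives, at every prefix,

$$\mathbb E_{\pi_0}\Bigl[\sum_{k\ge t}d_j(y_{<k})\Bigm|y_{<t}\Bigr]\le\sigma.\tag{A.2}$$

Thus $\mathrm{KL}(\pi_0\|\pi_j)\le\sigma$. Admissibility is symmetric in the two policies, so $\mathrm{KL}(\pi_j\|\pi_0)\le\sigma$ as well.

Since $x_-<0<x_+$, there are two-point distributions $\nu,\nu'$ with $\log(\nu'/\nu)\in\{x_-,x_+\}$. They attain $\mathrm{KL}(\nu\|\nu')=\mathbb E_\nu\varphi(\log(\nu'/\nu))=\sigma$. Hoeffding's lemma applied to this pair gives $\sigma\le B^2/8$.

**One-Step Divergences.** We have

$$\mathrm{KL}(p\|q)\le\sum_j\alpha_jd_j,\qquad \mathrm{KL}(q\|p)\le(1+B)\,\mathrm{KL}(p\|q).\tag{A.3}$$

The first inequality holds because the normalizer of $q$ is at most one. For the second, put $z=\log(q/p)\le B$ and $\chi(z)=ze^z-e^z+1$. The two divergences are $\mathbb E_p\chi(z)$ and $\mathbb E_p\varphi(z)$. Both functions vanish at zero, and $\chi'(z)/\varphi'(z)=z/(1-e^{-z})\le1+B$. Cauchy's mean value theorem gives $\chi\le(1+B)\varphi$.

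**Exponential Tilts.** Let $f$ be a function of the next token with $\mathbb E_pf=0$ and $\operatorname{osc}f\le\varepsilon$. Write

$$v=\mathbb E_pf^2,\qquad\psi(s)=\log\mathbb E_pe^{sf},\qquad p^{(s)}=p\,e^{sf-\psi(s)}.$$

The ratio $p^{(s)}/p$ lies in $[e^{-|s|\varepsilon},e^{|s|\varepsilon}]$. Since $\operatorname{Var}g=\min_a\mathbb E(g-a)^2$, variances under $p^{(s)}$ and $p$ agree up to these factors. Integrating $\psi''(s)=\operatorname{Var}_{p^{(s)}}f$ shows that both $\psi(s)=\mathrm{KL}(p\|p^{(s)})$ and $\mathrm{KL}(p^{(s)}\|p)$ lie in

$$\Bigl[\tfrac12s^2v\,e^{-|s|\varepsilon},\ \tfrac12s^2v\,e^{|s|\varepsilon}\Bigr].\tag{A.4}$$

If $p_j=p^{(s_j)}$ for every $j$, then $q=p^{(\mu)}$ with $\mu=\sum_j\alpha_js_j$.

### A.2 Upper Bounds

*Proof of Theorem 3.1.* At each prefix, let $k=\mathrm{KL}(p\|q)$. Let $G$ be the conditional $\pi_0$-expectation of the sum of the current and future values of $k$. By (A.2) and (A.3), $0\le G\le H$. At the empty prefix, this is the first claim.

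Let $G'$ be the value after the next token, so that $\mathbb E_pG'=G-k$. For $\lambda>1$, Jensen's inequality gives

$$\mathbb E_qe^{-\lambda G'}=\mathbb E_pe^{\log(q/p)-\lambda G'}\ge e^{-\lambda G+(\lambda-1)k}\ge e^{-\lambda G}+(\lambda-1)e^{-\lambda H}k.$$

Telescoping under $\pi_S$ yields $\mathbb E_{\pi_S}\sum_tk\le e^{\lambda H}/(\lambda-1)$. Take $\lambda=1+1/H$, and apply (A.3) and the chain rule. ∎

*Proof of Theorems 3.2(i) and 3.4(ii).*

**The Role of the Square Root.** Fix a prefix at which some $d_j>0$. The mean $\sum_j\alpha_j\sqrt{d_j}$ is nondecreasing in $\gamma$, because its derivative is the covariance of $\sqrt{d_j}$ and $\log d_j$ under $\alpha$. Evaluating at $\gamma=1/2$ shows that, for $\gamma\le1/2$,

$$\Bigl(\sum_j\alpha_j\sqrt{d_j}\Bigr)\Bigl(\sum_j\sqrt{d_j}\Bigr)\le\sum_jd_j.\tag{A.5}$$

**Changing Measure.** Write $\mathrm{sd}$ for standard deviation under $p$. Taylor's formula, the variance comparison and Jensen's inequality give

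$$d_j\ge\mathrm{sd}(z_j)^2\int_0^1(1-s)e^{-sB}\,ds\ge\tfrac12e^{-B/3}\,\mathrm{sd}(z_j)^2.$$

Let $f$ be the centered version of $\sum_j\alpha_jz_j$, so that $q=p^{(1)}$. For any function $g$,

$$|\mathbb E_qg-\mathbb E_pg|=\Bigl|\int_0^1\operatorname{Cov}_{p^{(s)}}(f,g)\,ds\Bigr|\le\frac{e^B-1}{B}\,\mathrm{sd}(g)\sum_k\alpha_k\,\mathrm{sd}(z_k).$$

If $g_j$ is a 1-Lipschitz function of $z_j$, then $\mathrm{sd}(g_j)\le\mathrm{sd}(z_j)$. Hence (A.5) and $B\le1/2$ imply

$$\sum_j|\mathbb E_qg_j-\mathbb E_pg_j|\le2e^{B/3}\,\frac{e^B-1}{B}\sum_jd_j\le3.07\sum_jd_j.\tag{A.6}$$

**Bounding the Total Discrepancy.** For $B\le1/2$, we have $|\varphi'|\le0.271$ on $I$. Let $F=\sum_j\varphi(x_j+c_j)\in[0,m\sigma]$. By (A.1) and (A.6), the expected increment of $F$ under $q$ is at least

$$(1-0.271\cdot3.07)\sum_jd_j\ge\tfrac16\sum_jd_j.$$

Therefore $\mathbb E_{\pi_S}\sum_t\sum_jd_j\le6m\sigma$, and (A.3) gives $\mathrm{KL}(\pi_S\|\pi_0)\le9m\sigma$.

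For the matching lower bound, take $\pi_0=(\nu')^{\otimes m}$ and let teacher $j$ replace the $j$-th factor by $\nu$. The student is $\nu^{\otimes m}$, whose divergence is $m\sigma$.

**Bounding the Objectives.** Taking $g_j=z_j$ in (A.6) gives $\sum_j\mathbb E_qz_j\ge-4.07\sum_jd_j$. On complete sequences, therefore, $\sum_j\mathbb E_{\pi_S}x_j\ge-25m\sigma$. Also $\mathbb E_{\pi_0}x_j\le0$, and $u_j-\beta x_j$ is constant. The average objective thus falls by at most $25\beta\sigma\le4BL$. ∎

### A.3 The Relay Construction

> **Lemma A.1** (*Relay*). Fix $B>0$ and $\eta\in(0,1)$. There are $\varepsilon\in(0,1/10]$, $C_0$ and $m_0$ such that, for $m\ge m_0$, the following procedure exists on the prefix tree of any $\pi_0$.
>
> At each prefix, the procedure is either *running* or permanently *stopped*. It is running at the empty prefix. When running, it names an *active* teacher $i$ and numbers $|s_j|\le C_0/m$ for $j\ne i$. We may then choose any centered $f$ with $\operatorname{osc}f\le\varepsilon$ and any $s_i\in[1,1+\varepsilon]$. The teachers use $p_j=p^{(s_j)}$. Choosing $f=0$ leaves the state of the procedure unchanged. After stopping, all teachers use $p$. For all such choices:
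>
> (a) The teachers are admissible.
>
> (b) If a policy $\pi$ uses some $p^{(\mu)}$ with $|\mu-1|\le\varepsilon$ at every running prefix, then
> $$\pi(\text{the procedure stops})\le e^{-(1-\eta)\sigma m}\,\mathrm{KL}(\pi\|\pi_0).$$

*Proof.* Fix $0<h<\min(1,\sigma)/10$ such that $(1-h)^2(\sigma-4h)>(1-\eta)\sigma$. Put $N=(1-h)m-1$. All implied constants depend only on $B$ and $h$. We take $\varepsilon$ small and $m$ large in terms of these two numbers.

Call $\varphi(x_j)$ the *load* of teacher $j$. For $x\in I$, $|s|\le2$ and $\Delta=sf-\psi(s)$, we have

$$\varphi(x+\Delta)-\varphi(x)=(e^x-1)sf+r,\qquad |r|=O\bigl(s^2(f^2+v)\bigr),\qquad\mathbb E_pr=\psi(s).\tag{A.7}$$

Indeed, $r=e^x\varphi(\Delta)-(e^x-1)\psi(s)$ and $\mathbb E_p\varphi(\Delta)=\psi(s)$.

**Defining the Procedure.** Maintain a *level* $\ell$, initially $3h$, and an active index $i$, initially $1$. Stop as soon as $\ell>\sigma-h$. While running, put $w=e^{x_i}/N$ and, for $j\ne i$, set

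$$s_j=\begin{cases}-w/(e^{x_j}-1)&\text{if }\varphi(x_j)\ge h,\\0&\text{otherwise.}\end{cases}$$

We verify below, by induction, that all $x_j$ remain in $I$. Since $|e^x-1|$ is bounded away from zero on $\{\varphi\ge h\}$, it follows that $|s_j|\le C_0/m$. By (A.7), for a suitable constant $C_1$, each inactive load that is at least $h$ has increment at most

$$\Lambda=-wf+C_1(f^2+v)/m^2.$$

After each token, perform two updates in order:

1. Replace $\ell$ by $\max(\ell+\Lambda,3h)$.
2. If the active load is now at least $\ell$, make a *handover*: advance $i$ cyclically and add $h/m$ to $\ell$.

Choose $\varepsilon$ so that a token changes each load by at most $h^2/2$, and update 1 changes $\ell$ by at most $h^2/2$.

**Verifying Admissibility.** Call $\ell-\varphi(x_j)$ the *slack* of teacher $j$. A token followed by update 1 cannot decrease the slack of an inactive teacher whose load is at least $h$. An inactive teacher with a smaller load keeps that load, and has slack at least $2h$.

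Suppose that a teacher begins its turn with positive slack. Its slack stays positive until the handover is triggered, and then lies in $[-h^2,0]$. Exactly $m$ handovers occur before its next turn begins, counting this one. Each adds $h/m$ to every slack. The next turn therefore begins with slack at least $h-h^2>0$. First turns begin with slack at least $3h$.

Thus every slack is at least $-h^2$. At a running prefix, each load is at most $\sigma-h+h^2$, and after one more token it is at most $\sigma$. This closes the induction. Since $I$ has length $B$, part (a) follows.

**Constructing a Potential.** Define

$$\Psi=N\ell+\varphi(x_i)=(1-h)m\ell-(\text{active slack}).$$

A handover raises $(1-h)m\ell$ by $h-h^2$. It raises the active slack from at most $0$ to at least $h-h^2$. Hence a handover never increases $\Psi$.

Let $X$ be $N\Lambda$ plus the increment of the active load, and let $\Psi_*=3hN+\sigma$. The next value of the potential satisfies

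$$\Psi'\le\max(\Psi+X,\Psi_*).\tag{A.8}$$

Since $Nw=e^{x_i}$ and $s_i=1+O(\varepsilon)$, equations (A.4) and (A.7) give

$$X=-bf+r',\qquad |r'|=O(f^2+v),\qquad\mathbb E_pr'=\bigl(\tfrac12+O(\varepsilon+1/m)\bigr)v,$$

where $b=1+O(\varepsilon)$ does not depend on the next token.

Put $\theta=1-h$ and $Y=\mu f+\theta X=(\mu-\theta b)f+\theta r'$. Then $|Y|=O(\varepsilon)$ and $\mu-\theta b=h+O(\varepsilon)$. Using $|f|\le\varepsilon$, we obtain

$$\mathbb E_pY=\bigl(\tfrac\theta2+O(\varepsilon+1/m)\bigr)v,\qquad\mathbb E_pY^2=\bigl(h^2+O(\varepsilon)\bigr)v.$$

A second-order expansion of $e^Y$ now yields

$$\log\mathbb E_{p^{(\mu)}}e^{\theta X}=\log\mathbb E_pe^Y-\psi(\mu)\le\Bigl(-\frac{h(1-h)}2+O(\varepsilon+1/m)\Bigr)v\le0.\tag{A.9}$$

For small $\varepsilon$, we also have $e^{\theta X}\ge1/2$ and $\mathbb E_{p^{(\mu)}}(e^{\theta X}-1)^2=O(v)$.

**Bounding the Stopping Probability.** Let $Z=e^{\theta(\Psi-\Psi_*)}$. Let $g(z)$ equal $0$ on $[0,1]$, $(z-1)^2/2$ on $[1,2]$, and $z-3/2$ on $[2,\infty)$. By (A.8), $g(Z')\le g(Ze^{\theta X})$.

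If $Z\ge4$, then $Z$ and $Ze^{\theta X}$ both lie in the affine range of $g$. By (A.9), the expected increment of $g(Z)$ is then nonpositive. If $Z<4$, use that $g'$ is nonnegative and 1-Lipschitz. Taylor's formula and (A.9) bound the expected increment by $O(v)$.

By (A.4), $v\le3\,\mathrm{KL}(p^{(\mu)}\|p)$. Initially $g(Z)=0$. Freezing $Z$ when the procedure stops and summing over time therefore gives

$$\mathbb E_\pi\,g(Z_{\mathrm{final}})=O\bigl(\mathrm{KL}(\pi\|\pi_0)\bigr).$$

On stopping, $\ell>\sigma-h$, so

$$\log Z\ge\theta\bigl(N(\sigma-4h)-\sigma\bigr)=(1-h)^2(\sigma-4h)m-O(1).$$

Markov's inequality and the choice of $h$ prove (b) for large $m$. ∎

### A.4 The Exact Exponent

At every running prefix of the relay, (A.4) gives, for large $m$,

$$d_j\le2C_0^2m^{-2}d_i\qquad(j\ne i).\tag{A.10}$$

If $\gamma>1/2$ and $v>0$, the prefix-wise rule therefore gives the inactive teachers total weight at most $m(2C_0^2/m^2)^\gamma=o(1)$, uniformly over prefixes.

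*Proof of Theorem 3.3(i).* At each running prefix, choose $f$ so that $p^{(1)}$ is the conditional of $\pi^\star$. If $v=0$, the student already agrees with the target there. Otherwise, its parameter $\mu=\sum_j\alpha_js_j$ is continuous in $s_i$. It is at most $1$ when $s_i=1$, and equals $1+\varepsilon-o(1)$ when $s_i=1+\varepsilon$. For large $m$, we can therefore choose $s_i$ with $\mu=1$.

The student and the target now have the same conditionals until the procedure stops. Couple them up to that time, and apply Lemma A.1(b) to $\pi^\star$. This proves the bound.

For optimality, let $\pi_0$ be uniform on $\{\pm1\}^T$, and let $\pi^\star$ have independent tokens with a small fixed bias. Then $K=\mathrm{KL}(\pi^\star\|\pi_0)$ is proportional to $T$. The event $A=\{\log(\pi^\star/\pi_0)\ge K/2\}$ satisfies $\pi^\star(A)\to1$ as $T\to\infty$, while $\pi_0(A)\le e^{-K/2}$. By data processing,

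$$\mathrm{KL}(\pi_S\|\pi_0)\ge\pi_S(A)K/2-\log2.$$

Take $K\sim e^{(1+\eta/2)\sigma m}$. A bound with exponent $1+\eta$ would give $\pi_S(A)\to1$, contradicting Theorem 3.1. ∎

Taking instead $K\sim e^{(1-2\eta)\sigma m}$ with $\eta<1/2$ gives a student with $\pi_S(A)\to1$, although $\pi_j(A)\le e^{B-K/2}$ for every teacher.

*Proof of Theorem 3.2(ii).* Theorem 3.1 gives the upper bound. For the lower bound, fix $\eta\in(0,1)$.

**The Case $\gamma>1/2$.** Run the relay with $\pi_0$ uniform on $\{\pm1\}^T$ and $s_i=1$. Let $i(t)\in\{1,\dots,m\}$ be congruent to $t$ modulo $m$. Call a running prefix at position $t$ *live* if its active teacher is $i(t)$. Take $f(y_t)=\varepsilon y_t/2$ at live prefixes, and $f=0$ elsewhere. Until the procedure stops, any $m$ consecutive positions contain a live prefix.

At position $t$, (A.10) holds with $i=i(t)$ at every prefix. It therefore also holds after averaging under $\pi_0$. Both families of weights thus give $\mu=1-o(1)$ at live prefixes, and Lemma A.1(b) applies to $\pi_S$.

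If the procedure stops with $\pi_S$-probability at least $1/2$, then

$$\mathrm{KL}(\pi_S\|\pi_0)\ge\tfrac12e^{(1-\eta)\sigma m}.\tag{A.11}$$

Otherwise, with probability at least $1/2$, the student visits at least $\lfloor T/m\rfloor$ live prefixes. Each contributes at least $v/3=\varepsilon^2/12$ in the chain rule. Choosing $T$ large gives (A.11) in this case too.

**Position-Wise Weights with $\gamma\le1/2$.** In the preceding instance, let $D_t=\sum_j\mathbb E_{\pi_0}d_j(y_{<t})$. By (A.2), $D=\sum_tD_t\in(0,m\sigma]$. Prepend a token on which all teachers agree with $\pi_0$:

- With probability $\rho=m^{-1-2/\gamma}$, it starts the preceding instance.
- With probability $(1-\rho)D_t/D$, it starts *decoy $t$*. Here all policies use uniform bits, except that teacher $i(t)$ uses $p^{(1)}$ at position $t$, with $f=\varepsilon y_t/2$.

Loads on decoys are at most $h^2/2\le\sigma$, so the teachers remain admissible.

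At position $t$, the average discrepancy of teacher $i(t)$ is at least $(1-\rho)D_t\psi(1)/(m\sigma)$. That of any other teacher is at most $\rho D_t$. If a live prefix exists at $t$, then $D_t>0$, and the other teachers have total weight $O(m(\rho m)^\gamma)=O(1/m)$.

Hence (A.11) holds conditionally on the first branch. The unconditional divergence is at least $\frac\rho2e^{(1-\eta)\sigma m}$. Since $\eta$ was arbitrary, the theorem follows. ∎

### A.5 Universality of KL-MOPD

*Proof of Theorem 3.3(ii).* Take $c=10^{-7}$ and $\delta=672\lambda/m$. Then $\lambda\delta\le1/16$ and $m\delta^2\le1/3$. At each prefix, choose a centered $f$ such that $p^{(1)}$ is the conditional of $\pi^\star$.

**Constructing Teachers for a Schedule.** Fix indices $i(1),\dots,i(T)\in\{1,\dots,m\}$, and define the teachers one position at a time. Stop once $\max_j|x_j|>B/2-1/\lambda$; thereafter all teachers use $p$.

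At position $t$, write $i=i(t)$, and let $\alpha$ be a weight vector with $\alpha_i\ge1/2$. At every running prefix, set $p_j=p^{(s_j)}$, where

$$s_j=-\delta\tanh(\lambda x_j)\quad(j\ne i),\qquad s_i=1+\frac1{\alpha_i}\sum_{j\ne i}\alpha_j(1-s_j)\in[1,3].$$

Then $\sum_j\alpha_js_j=1$. By (A.4), $d_i\ge v/3\ge m\delta^2v\ge\sum_{j\ne i}d_j$.

If $v=0$ at all running prefixes, the weights are irrelevant. Otherwise, the KL-MOPD weights of these teachers depend continuously on $\alpha$, and again give teacher $i$ weight at least $1/2$. Choose $\alpha$ to be a fixed point of this map, which exists by Brouwer's theorem.

The KL-MOPD student now agrees with $\pi^\star$ until stopping. Each token changes $x_j$ by at most $3c/\lambda\le1/\lambda$. Thus $|x_j|\le B/2$ throughout, and the teachers are admissible.

**Choosing the Schedule.** Draw the indices independently and uniformly, and independently draw $y\sim\pi^\star$. Condition on the earlier tokens and indices, and suppose that the current prefix is running. Put $\tau=\tanh(\lambda x_j)$ and $\Delta=s_jf-\psi(s_j)$. Since $|\lambda\Delta|\le1$,

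$$\cosh(\lambda x_j+\lambda\Delta)\le\cosh(\lambda x_j)\bigl(1+\lambda\tau\Delta+\lambda^2\Delta^2\bigr).$$

The tilt estimates give

$$\mathbb E_{p^{(1)}}f\in[v/2,2v],\qquad0\le\psi(s_j)\le s_j^2v,\qquad\mathbb E_{p^{(1)}}\Delta^2\le3s_j^2v.$$

The expectation of $\lambda\tau\Delta+\lambda^2\Delta^2$ is therefore at most $42\lambda^2v$ if $i(t)=j$, and at most $-\lambda\delta\tau^2v/4$ otherwise. These cases have probabilities $1/m$ and at least $1/2$. So the expected increment of $\cosh(\lambda x_j)$ is at most

$$\frac{42\lambda^2v}{m}(1-2\tau^2)\cosh(\lambda x_j)\le\frac{42\lambda^2v}{m}\le\frac v3\le\mathrm{KL}(p^{(1)}\|p).$$

The first step uses $(1-\tau^2)\cosh(\lambda x_j)\le1$. Summing over time, the final value satisfies $\mathbb E\cosh(\lambda x_j)\le1+\mathrm{KL}(\pi^\star\|\pi_0)$.

Stopping forces $\cosh(\lambda x_j)\ge\frac12e^{\lambda B/2-1}$ for some $j$. Its probability is thus at most $2em\,e^{-\lambda B/2}(1+\mathrm{KL}(\pi^\star\|\pi_0))$. Some fixed schedule achieves this bound, and coupling until the stop completes the proof. ∎

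### A.6 Collapse of KL-MOPD

*Proof of Theorem 3.4(i).* Let $\pi_0$ be uniform on $\{\pm1\}^m$. Put $\varepsilon=\eta^2B/16$, $\kappa=\varepsilon/(2\sqrt m)$ and $\psi=\log\cosh$.

**The Instance.** At position $t$, teacher $t$ uses probabilities proportional to $e^{\varepsilon y_t}$. All other teachers use probabilities proportional to $e^{-\kappa y_t}$. Let $S_t=\sum_{k\le t}y_k$ and $W_t=-\kappa S_t-t\psi(\kappa)$. Stop once $W_t\ge\varepsilon$ or $W_t\le-B+7\varepsilon$; thereafter all teachers use uniform bits.

Up to stopping, $W_t$ has steps of size at most $\varepsilon$, and $|x_j-W_t|\le2\varepsilon$. Hence, on complete sequences, $V_j=4\varepsilon-x_j$ lies in $[0,B]$. These policies are exactly the teachers for the objectives $u_j=L-\beta V_j\in[0,L]$.

**The Baselines.** We have $\mathbb E_{\pi_0}e^{-V_j}=e^{-4\varepsilon}$, and $V\le2(1-e^{-V})$ on $[0,1]$. Therefore $\mathbb E_{\pi_0}V_j\le8\varepsilon$. Since $\pi_i/\pi_0\le e^{4\varepsilon}\le2$, every teacher has $\mathbb E_{\pi_i}V_j\le16\varepsilon\le\eta B$.

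Moreover, $\mathrm{KL}(\pi_0\|\pi_j)=\mathbb E_{\pi_0}V_j-4\varepsilon\le4\varepsilon$. By (A.3), the chain rule and Pinsker's inequality, the vanilla student is within $\sqrt{2\varepsilon}\le\eta/2$ of $\pi_0$ in total variation. Its expectation of $V_j$ is thus at most $8\varepsilon+\eta B/2\le\eta B$.

**The KL-MOPD Student.** The probability of not having stopped cancels from the weights. Since $\psi(\varepsilon)\ge3\varepsilon^2/8$ and $m\psi(\kappa)\le\varepsilon^2/8$, teacher $t$ receives weight

$$\frac{\psi(\varepsilon)}{\psi(\varepsilon)+(m-1)\psi(\kappa)}\ge\frac34$$

at position $t$. Until stopping, the student's tokens therefore agree with an independent sequence whose probabilities are proportional to $e^{\mu y}$, for a constant $\mu\ge\varepsilon/2$. Their mean is $\tanh\mu\ge\varepsilon/4$. There are two ways to miss the lower boundary.

- *Exit at the upper boundary.* This requires $S_t\le-2\sqrt m$ for some $t$. Since $e^{-2\mu S_t}$ is a martingale, it has probability at most $e^{-2\varepsilon\sqrt m}$.
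- *No exit by time $m$.* This requires $S_m<B/\kappa\le m\varepsilon/8$, where the last inequality uses the assumption on $m$. By Hoeffding's inequality, it has probability at most $e^{-m\varepsilon^2/128}$.

As $\varepsilon\sqrt m\ge256/\eta^2$, these probabilities sum to at most $\eta/2$. After exit at the lower boundary, every $V_j\ge B-5\varepsilon$, so every $u_j\le5\beta\varepsilon\le\eta L/2$. Hence $\mathbb E_{\pi_S}u_j\le\eta L$ for all $j$. ∎
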